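\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An Elementary Construction of the Strongly Monotone Central Path for Quadratic Cone Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cummins, Santamaria and O'Donoghue recently defined a regularized central path for quadratic cone programs. They showed that it is a well-defined smooth curve on a sphere, and that its limit points yield a primal--dual solution or an infeasibility certificate whenever one exists. Their proof passes to a maximal monotone extension of the embedding operator and applies the sum and surjectivity theorems for such operators. We prove the same statements, with the same hypotheses and constants, by elementary calculus. A one-line inequality bounds the barrier by the residual of the path equation. The norm of the residual therefore attains its minimum in the interior of the cone, and this minimum is zero because the Jacobian is invertible. The limiting behavior is then read directly from the path equation.
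\end{abstract}

\section{Introduction}

We study the primal--dual pair of quadratic cone programs (QCPs)
\begin{equation}\label{eq:qcp}
\begin{aligned}
    \min_{x,s} &\quad \tfrac12 x^\top Px+c^\top x\\
    \text{s.t.} &\quad Ax+s=b,\\
    &\quad s\in\mathcal K,
\end{aligned}
\qquad\qquad
\begin{aligned}
    \max_{\xi,y} &\quad -\tfrac12\xi^\top P\xi-b^\top y\\
    \text{s.t.} &\quad P\xi+A^\top y+c=0,\\
    &\quad y\in\mathcal K^*.
\end{aligned}
\end{equation}
The data are $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$ and a symmetric matrix $P\succeq0$. The cone is $\mathcal K=\{0\}^z\times\mathcal K_0$, with dual $\mathcal K^*=\R^z\times\mathcal K_0^*$. Here $\mathcal K_0$ is a proper cone (closed, convex, pointed and with nonempty interior), and either factor may be absent.

Interior-point methods solve \eqref{eq:qcp} by tracking a central path. Cummins, Santamaria and O'Donoghue \cite{cso} proposed a path for the homogeneous embedding of \eqref{eq:qcp} in which the barrier parameter $\mu$ also serves as a regularization weight. It underlies their solver and the later GPU solver of Zhao \cite{zhao}. The path is given by an equation $T_\mu(u)=0$ on an open convex cone. The main theorem of \cite{cso} says that this equation has exactly one solution for every $\mu>0$, whatever the data. Companion results show that the solution is smooth in $\mu$ and describe its limits as $\mu\downarrow0$.

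Uniqueness is immediate from strong monotonicity. The difficulty is existence, since the embedding operator is in general not a gradient and is singular on part of the boundary of the cone. The proof in \cite{cso} combines four results on set-valued operators. The first is the maximality of an extension of the embedding operator \cite[Lemma~4.4]{odonoghue}, whose proof uses a general extension theorem. The others are the maximality of subdifferentials, Rockafellar's sum theorem, and a corollary of Minty's theorem \cite[Thm.~20.25, Cor.~25.5, Cor.~23.37]{bc}. We show that none of the four is needed.

This paper makes two contributions.
\begin{itemize}
    \item We prove existence by minimizing $\|T_\mu\|$. Beyond the one-line estimate in Proposition~\ref{prop:barrier_bound}, the argument uses only that a bounded sequence has a convergent subsequence and that the gradient vanishes at an interior minimum.

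    \item We obtain the limiting behavior from the three block rows of the path equation. This removes the remaining uses of maximal monotonicity from the analysis of the path.
\end{itemize}
The theorems themselves are due to \cite{cso}. We reprove in full their Theorem~4.2, together with Proposition~4.1, Theorem~4.3, Lemma~4.6 and Theorem~4.7. Apart from calculus and elementary convexity, we quote only the standard properties of the conjugate barrier that enter the definition of the path.

\paragraph{Structure:} Sections~\ref{sec:preliminaries} and~\ref{sec:embedding} set up the barrier and the embedding. Section~\ref{sec:path} proves existence and states the remaining properties of the path, whose proofs are collected in Appendix~\ref{app:proofs}.

\paragraph{Notation:} Tuples of vectors are stacked as columns, and $\|\cdot\|$ is the Euclidean norm. The Jacobian of a map $T$ at $u$ is $DT(u)$. All maps in our proofs are single-valued.

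\subsection{Related work}

\paragraph{Homogeneous Embeddings:} The embedding is that of Andersen and Ye \cite{andersenye}, in the form given for QCPs by O'Donoghue \cite{odonoghue}. Identity \eqref{eq:pairing} below is the computation in \cite[Lemma~4.1]{odonoghue}. Several steps in \cite{cso} are already elementary, and we repeat them to keep the paper self-contained. These are the recovery lemma, the sphere identity, the boundedness of the slacks, and the use of the implicit function theorem. The idea of bounding $\tau_\mu$ by pairing the path with a solution or certificate also comes from that paper.

\paragraph{Existence of Central Paths:} Monteiro and Pang \cite{monteiropang} construct paths for monotone semidefinite complementarity problems through the theory of local homeomorphisms. Yoshise \cite{yoshise} extends their approach to a homogeneous model over symmetric cones. Tran-Dinh, Sun and Lu \cite[Lemma~1]{trandinh} allow general self-concordant barriers, but assume a maximal monotone operator. Testing monotonicity against a fixed interior point, as we do, is a familiar source of a priori bounds in this literature.

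\paragraph{Residual Minimization:} Solving an equation with invertible Jacobian by minimizing its squared residual is a classical device. It is a standard way to prove the surjectivity part of Hadamard's global inversion theorem; see \cite{ortega,demarco} for background, and \cite{geigerkanzow} for the related use of merit functions in monotone complementarity. On a domain with boundary, the work lies in showing that the minimum is attained. Our estimate for this purpose is the gradient-domination inequality for strongly convex functions \cite{polyak}, with a monotone map added to the gradient. We are not aware of an earlier application of these ideas to the path of \cite{cso}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Solutions and infeasibility certificates}

A \emph{KKT point} of \eqref{eq:qcp} is a triple $(x,y,s)$ with
\[
    Px+A^\top y+c=0,\qquad Ax+s=b,\qquad
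    s\in\mathcal K,\qquad y\in\mathcal K^*,\qquad s^\top y=0.
\]
Such a point has zero duality gap, so $(x,s)$ is primal optimal and $(x,y)$ is dual optimal. The \emph{certificates} of primal and of dual infeasibility are the elements of
\begin{align*}
    \mathcal P&:=\{y\in\mathcal K^*: A^\top y=0,\ b^\top y<0\},\\
    \mathcal D&:=\{x\in\R^n: Px=0,\ -Ax\in\mathcal K,\ c^\top x<0\}.
\end{align*}

\subsection{Barrier functions}

Fix a logarithmically homogeneous self-concordant barrier $f$ of degree $\nu$ for $\mathcal K_0$. Its conjugate $f^*(y):=\sup_{s\in\operatorname{int}(\mathcal K_0)}\{-y^\top s-f(s)\}$ is a barrier of the same kind and degree for $\mathcal K_0^*$ \cite[\S\S2.3--2.4]{nn}. Following \cite{cso}, we regard $f^*$ as a function on $\operatorname{int}(\mathcal K^*)$ that ignores the first $z$ coordinates, and take $f^*=0$ and $\nu=0$ when $\mathcal K_0$ is absent. We use only the following standard properties.
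\begin{enumerate}[label=(B\arabic*),leftmargin=*]
    \item The function $f^*$ is convex and $C^2$ on $\operatorname{int}(\mathcal K^*)$, and $f^*(y)\to\infty$ as $y$ tends to any boundary point of $\mathcal K^*$.
    \item For $y\in\operatorname{int}(\mathcal K^*)$, we have $y^\top\nabla f^*(y)=-\nu$ and $-\nabla f^*(y)\in\mathcal K$.
\end{enumerate}

\subsection{Monotone maps}\label{sec:monotone}

Let $T$ be a $C^1$ map from an open subset of $\R^N$ to $\R^N$. It is \emph{$\mu$-strongly monotone}, for $\mu>0$, if
\[
    (u-\bar u)^\top\bigl(T(u)-T(\bar u)\bigr)\geq\mu\|u-\bar u\|^2
    \qquad\text{for all }u,\bar u,
\]
and \emph{monotone} if this holds with $\mu=0$. A strongly monotone map is clearly injective. Its Jacobian is also invertible everywhere, because putting $\bar u=u+th$ and letting $t\to0$ gives $h^\top DT(u)h\geq\mu\|h\|^2$.

\section{Homogeneous Embedding}\label{sec:embedding}

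For $u=(x,y,\tau)$ with $\tau>0$, the embedding operator is the smooth map
\[
    Q(u):=\begin{bmatrix}
        Px+A^\top y+c\tau\\
        -Ax+b\tau\\
        -c^\top x-b^\top y-x^\top Px/\tau
    \end{bmatrix}.
\]
Let $\bar u=(\bar x,\bar y,\bar\tau)$ be a second point with $\bar\tau>0$. In the following sum the terms containing $A$, $b$ and $c$ cancel, and those containing $P$ form a square:
\begin{equation}\label{eq:pairing}
    \bar u^\top Q(u)+u^\top Q(\bar u)
    =-\tau\bar\tau\Bigl(\frac x\tau-\frac{\bar x}{\bar\tau}\Bigr)^{\!\top}
    P\Bigl(\frac x\tau-\frac{\bar x}{\bar\tau}\Bigr)\leq0.
\end{equation}
The case $\bar u=u$ gives $u^\top Q(u)=0$. Hence $(u-\bar u)^\top(Q(u)-Q(\bar u))$ is the negative of the left side of \eqref{eq:pairing}, and $Q$ is monotone.

Put $\mathcal C:=\R^n\times\mathcal K^*\times[0,\infty)$, so that $\mathcal C^*=\{0\}^n\times\mathcal K\times[0,\infty)$. A pair $u=(x,y,\tau)\in\mathcal C$, $v=(0,s,\kappa)\in\mathcal C^*$ \emph{solves the homogeneous embedding} if $u^\top v=0$ and one of the following holds:
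\begin{subequations}\label{eq:embedding}
\begin{align}
    &\tau>0,\quad v=Q(u);\label{eq:embedding_a}\\
    &\tau=0,\quad Px=0,\quad A^\top y=0,\quad s=-Ax,\quad
    \kappa\leq-c^\top x-b^\top y.\label{eq:embedding_b}
\end{align}
\end{subequations}
This is the definition in \cite[Section~3]{cso}, with its inclusion written out as two cases.

\begin{lemma}[Recovery]\label{lem:recovery}
Suppose $(u,v)$ solves the homogeneous embedding. If $\tau>0$, then $(x,y,s)/\tau$ is a KKT point. If $\kappa>0$, then $y\in\mathcal P$ or $x\in\mathcal D$.
\end{lemma}
\begin{proof}
Both terms of $u^\top v=s^\top y+\tau\kappa$ are nonnegative, so both vanish. If $\tau>0$, divide the first two rows of $v=Q(u)$ by $\tau$. If $\kappa>0$, then $\tau=0$ and \eqref{eq:embedding_b} holds, which forces $b^\top y<0$ or $c^\top x<0$.
\end{proof}

\section{Central path}\label{sec:path}

On the nonempty open convex set $\Omega:=\operatorname{int}(\mathcal C)$, define
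\[
    \phi(u):=f^*(y)-\log\tau,\qquad
    \Psi(u):=\tfrac12\|u\|^2+\phi(u).
\]
The central-path equation of \cite{cso}, with parameter $\mu>0$, is
\begin{equation}\label{eq:path}
    T_\mu(u):=Q(u)+\mu\nabla\Psi(u)=Q(u)+\mu u+\mu\nabla\phi(u)=0.
\end{equation}
The map $T_\mu$ is $C^1$ and $\mu$-strongly monotone, because $Q$ is monotone and $\phi$ is convex.

\begin{proposition}[Sphere identity]\label{prop:sphere}
Every solution $u\in\Omega$ of \eqref{eq:path} satisfies $\|u\|^2=\nu+1$.
\end{proposition}
\begin{proof}
By $u^\top Q(u)=0$ and (B2), we have $0=u^\top T_\mu(u)=\mu(\|u\|^2-\nu-1)$.
\end{proof}

For existence, first note that \emph{every sublevel set of $\Psi$ is a compact subset of $\Omega$}. Indeed, the convex functions $f^*$ and $-\log$ each lie above an affine function. Thus $\Psi(u)\to\infty$ as $\|u\|\to\infty$ and, by (B1), also as $u$ tends to a boundary point of $\Omega$. The next inequality transfers this compactness to the residual.

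\begin{proposition}[The residual bounds the barrier]\label{prop:barrier_bound}
For all $\mu>0$ and $u,a\in\Omega$,
\[
    \Psi(u)\leq\Psi(a)+\frac1{2\mu^2}\|T_\mu(u)-Q(a)\|^2.
\]
\end{proposition}
\begin{proof}
Put $h:=u-a$ and $g:=(T_\mu(u)-Q(a))/\mu=\nabla\Psi(u)+(Q(u)-Q(a))/\mu$. Then
\[
    \Psi(u)-\Psi(a)
    \;\leq\; h^\top\nabla\Psi(u)-\tfrac12\|h\|^2
    \;\leq\; h^\top g-\tfrac12\|h\|^2
    \;\leq\;\tfrac12\|g\|^2.
\]
The three steps use the $1$-strong convexity of $\Psi$, the monotonicity of $Q$, and $\|g-h\|^2\geq0$.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{thm:existence}
For each $\mu>0$, equation \eqref{eq:path} has exactly one solution $u_\mu=(x_\mu,y_\mu,\tau_\mu)$ in $\Omega$.
\end{theorem}
\begin{proof}
Choose $u_k\in\Omega$ with $\|T_\mu(u_k)\|\to\inf_\Omega\|T_\mu\|$. By Proposition~\ref{prop:barrier_bound}, applied with any fixed $a\in\Omega$, the points $u_k$ lie in one sublevel set of $\Psi$. A subsequence therefore converges to some $u\in\Omega$, and $u$ minimizes $\frac12\|T_\mu\|^2$ over $\Omega$. Since $\Omega$ is open, the gradient vanishes there:
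\[
    DT_\mu(u)^\top T_\mu(u)=0.
\]
By Section~\ref{sec:monotone}, $DT_\mu(u)$ is invertible and $T_\mu$ is injective. Hence $T_\mu(u)=0$, and there is no other zero.
\end{proof}

The proof uses neither self-concordance nor homogeneity. It applies to any monotone $C^1$ map $Q$ on a nonempty open convex set, and any convex $C^2$ function $\phi$ that tends to infinity at the boundary. The behavior of $Q$ near the boundary plays no role, because monotonicity lets us replace $Q(u)$ by the constant $Q(a)$.

Invertibility of the Jacobian also gives regularity in $\mu$.

\begin{theorem}[Smoothness]\label{thm:smoothness}
If $f^*$ is $C^{d+1}$ on $\operatorname{int}(\mathcal K^*)$ for an integer $d\geq1$, then $\mu\mapsto u_\mu$ is $C^d$ on $(0,\infty)$.
\end{theorem}

See Appendix~\ref{app:proofs} for the proof.

\subsection{Limiting Behavior}

Let $v_\mu=(0,s_\mu,\kappa_\mu):=-\mu\nabla\phi(u_\mu)$. Then $\kappa_\mu=\mu/\tau_\mu$, and (B2) gives $v_\mu\in\mathcal C^*$ and $u_\mu^\top v_\mu=\mu(\nu+1)$. Equation \eqref{eq:path} becomes $Q(u_\mu)+\mu u_\mu=v_\mu$, or, row by row,
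\begin{subequations}\label{eq:rows}
\begin{align}
    Px_\mu+A^\top y_\mu+c\tau_\mu+\mu x_\mu&=0,\label{eq:row_x}\\
    -Ax_\mu+b\tau_\mu+\mu y_\mu&=s_\mu,\label{eq:row_y}\\
    -c^\top x_\mu-b^\top y_\mu+\mu\tau_\mu
    &=\kappa_\mu+x_\mu^\top Px_\mu/\tau_\mu.\label{eq:row_tau}
\end{align}
\end{subequations}
Passing to the limit in these rows identifies the limit points of the path.

\begin{lemma}[Limit points]\label{lem:limits}
The pair $(u_\mu,v_\mu)$ is bounded on each interval $0<\mu\leq\mu_0$. It therefore has limit points as $\mu\downarrow0$, and all of them solve the homogeneous embedding.
\end{lemma}

Taking inner products of the rows with a KKT point or a certificate rules out limits with $\tau=\kappa=0$.

\begin{theorem}[Limiting solutions]\label{thm:limits}
Write $R:=\sqrt{\nu+1}$. The following bounds hold for all $\mu>0$.
\begin{enumerate}[label=\textit{(\roman*)}]
    \item For every KKT point $(\bar x,\bar y,\bar s)$,
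    \[
        \tau_\mu\geq\frac1{R\sqrt{1+\|\bar x\|^2+\|\bar y\|^2}}.
    \]
    \item For every $\bar y\in\mathcal P$,
    \[
        \tau_\mu\leq\frac{\mu R\|\bar y\|}{-b^\top\bar y},\qquad
        \kappa_\mu\geq\frac{-b^\top\bar y}{R\|\bar y\|}.
    \]
    \item For every $\bar x\in\mathcal D$,
    \[
        \tau_\mu\leq\frac{\mu R\|\bar x\|}{-c^\top\bar x},\qquad
        \kappa_\mu\geq\frac{-c^\top\bar x}{R\|\bar x\|}.
    \]
\end{enumerate}
Consequently, if a KKT point exists, every limit point as $\mu\downarrow0$ has $\tau>0$ and yields a KKT point. If a certificate exists, every such limit point has $\kappa>0$ and yields a certificate.
\end{theorem}

Both results are proved in Appendix~\ref{app:proofs}.

\section{Conclusion}

The central path of \cite{cso} exists because its residual bounds the barrier and has an invertible Jacobian. The first fact makes the least-squares problem solvable, and the second makes its optimal value zero. Smoothness and the recovery of solutions and certificates then follow without extending the embedding operator. The error bounds and the large-parameter limit in \cite[Section~4]{cso} rely on maximality only through the existence theorem, so their original proofs now stand without it as well.

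\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:smoothness}]
On $(0,\infty)\times\Omega$, the function $T_\mu(u)$ is jointly $C^d$ and has an invertible Jacobian in $u$. Near any $\mu_0>0$, the implicit function theorem provides a $C^d$ curve of zeros through $u_{\mu_0}$. By the uniqueness in Theorem~\ref{thm:existence}, this curve is $\mu\mapsto u_\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limits}]
By Proposition~\ref{prop:sphere}, $u_\mu$ and the left sides of \eqref{eq:rows} are bounded for $0<\mu\leq\mu_0$. Hence so are $s_\mu$ and the two nonnegative terms $\kappa_\mu$ and $x_\mu^\top Px_\mu/\tau_\mu$.

Let $(u,v)$ be the limit of $(u_\mu,v_\mu)$ along a sequence $\mu\downarrow0$. It lies in the closed set $\mathcal C\times\mathcal C^*$, and $u^\top v=\lim\mu(\nu+1)=0$. If $\tau>0$, continuity of $Q$ at $u$ gives \eqref{eq:embedding_a}. If $\tau=0$, the bound on $x_\mu^\top Px_\mu/\tau_\mu$ forces $x^\top Px=0$, so $Px=0$ because $P\succeq0$. The three rows of \eqref{eq:rows} then give $A^\top y=0$, $s=-Ax$ and $\kappa\leq-c^\top x-b^\top y$ in the limit, which is \eqref{eq:embedding_b}.
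\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Each case uses cone duality, Cauchy--Schwarz and $\|u_\mu\|=R$.

For \textit{(i)}, let $\bar u:=(\bar x,\bar y,1)$. Then $Q(\bar u)=(0,\bar s,0)$. The first two rows are KKT equations, and the third follows from $\bar u^\top Q(\bar u)=0$ and $\bar s^\top\bar y=0$. By \eqref{eq:pairing}, $\bar u^\top Q(u_\mu)\leq-y_\mu^\top\bar s\leq0$. Therefore
\[
    \frac\mu{\tau_\mu}
    \leq\bar y^\top s_\mu+\kappa_\mu
    =\bar u^\top\bigl(Q(u_\mu)+\mu u_\mu\bigr)
    \leq\mu R\|\bar u\|.
\]

For \textit{(ii)}, multiply \eqref{eq:row_y} by $\bar y^\top$ and use $A^\top\bar y=0$:
\[
    0\leq\bar y^\top s_\mu
    =\tau_\mu b^\top\bar y+\mu\bar y^\top y_\mu
    \leq\tau_\mu b^\top\bar y+\mu R\|\bar y\|.
\]

For \textit{(iii)}, multiply \eqref{eq:row_x} by $\bar x^\top$ and use $P\bar x=0$:
\[
    0\leq(-A\bar x)^\top y_\mu
    =\tau_\mu c^\top\bar x+\mu\bar x^\top x_\mu
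    \leq\tau_\mu c^\top\bar x+\mu R\|\bar x\|.
\]

These three displays rearrange to the bounds on $\tau_\mu$, and $\kappa_\mu=\mu/\tau_\mu$ gives the bounds on $\kappa_\mu$. The lower bounds are positive and independent of $\mu$, so they persist at every limit point. Lemmas~\ref{lem:limits} and~\ref{lem:recovery} now give the last two assertions.
\end{proof}

\end{document}
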